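# Recursive Optimality under MAXQ State Abstraction Has Quadratic Cost at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

State abstraction lets a MAXQ hierarchy store its value function in a small table, and Dietterich proved that learning with such a table converges in the limit. His theorem does not say whether a small table makes learning fast. In this paper, we determine how the cost of learning depends on the size $n$ of the table. An $\varepsilon$-recursively optimal policy can be learned in polynomial time from $\tilde O(n^2\,\mathrm{poly}(H)/\varepsilon^2)$ episodes, where $H$ bounds the expected episode length. The bound holds at every depth and for any number of states, with no assumption on value gaps or on where subtasks terminate. We prove that $\tilde\Omega(n^2/\varepsilon^2)$ episodes are necessary, even when $H$ is polylogarithmic. We also show that the cost becomes exponential if we ask for the exact recursively optimal policy, if we ask for the best hierarchical policy, or if subtasks may call themselves.

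## 1 Introduction

Hierarchical reinforcement learning (RL) is supposed to scale because each subtask can ignore most of the world. Dietterich [1, 2] gave five conditions under which this is safe. He proved that under these conditions MAXQ-Q converges to a *recursively optimal* policy, in which each subtask is optimal given its descendants. In his Taxi task, abstraction shrinks the table from 14,000 values to 632, and learning becomes much faster. His theorem, however, gives no rate.

Later finite-sample results cover more restricted situations. Diuk, Strehl and Littman [3] treat deterministic domains. R-MAXQ [4] and the analysis of Wen et al. [5] rest on learning a model of the primitive transitions. Jonsson et al. [6] learn two levels in parallel, assuming that a nearly optimal subtask terminates nearly where the optimal one does. Without a hierarchy, Dong, Van Roy and Zhou [7] obtain a near-optimal return at a cost linear in the number of abstract states.

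The general case has a difficulty that these results avoid. A child can change variables that it does not see, and so its effect on its parent can be an arbitrary function of its policy. There need be no small model to learn. When the child switches between two almost equally good policies, all data collected by its ancestors may become useless. Nor can we simply train the child first, because the ancestors determine the states in which it is called.

We show that this difficulty costs only a polynomial. For a natural approximate form of recursive optimality, the worst-case number of episodes is $n^2/\varepsilon^2$, up to logarithms and a fixed power of the episode length (Theorems 1 and 2). To our knowledge, this is the first polynomial guarantee for stochastic MAXQ hierarchies with state abstraction, unrestricted exits and arbitrary depth. Theorem 3 shows that two of Dietterich's design choices, recursive optimality and an acyclic task graph, are needed for such a guarantee.

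The algorithm borrows several tools. Replaying old policies to obtain fresh data comes from policy covers [8] and from learning correlated equilibria in Markov games [9, 10], which is the closest technique. We also use phased value iteration [11], optimistic bounds on accumulated error [12], and the logarithmic potential of sequential experimental design [13].

## 2 The MAXQ Framework

Consider a finite MDP with rewards in $[-1,1]$ and a fixed start state. (A random start can be modeled by an extra first action.) The task graph is a DAG with $D$ levels. Its internal nodes are subtasks, each with a termination predicate, and its leaves are primitive actions. Execution is by call and return. Only children that are not terminated may be called.

A *point* $z=(i,s)$ says that node $i$ has control in state $s$. We consider only points that can occur in some episode, and we write $z_0$ for the initial point. A *step* $(z,j)$ is a choice made at a point.

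- If $i$ is a subtask, then $j$ is an available child, and control passes to $z_j=(j,s)$. When $j$ returns in state $s'$, the next point is $z'=(i,s')$, or $z'=\bot$ if $i$ has terminated. The step's own reward is $r=0$.
- If $i$ is primitive, there is one step. It performs the action and receives its reward $r$, and $z_j=z'=\bot$.

All functions of points are zero at $\bot$.

Let $H\ge D$ be an integer that bounds the expected number of steps remaining, at any moment of an episode and under any choices. Such an $H$ exists when all policies are proper. Discounting is modeled by ending the episode with probability $1-\gamma$ after each primitive action.

A hierarchical policy $\pi$ makes a choice at every point. Write $Pf(z,j)$ for the expectation of $f(z')$ when $j$ is executed by $\pi$, and $\bar r(z,j)$ for the expectation of $r$. For deterministic $\pi$, the MAXQ decomposition is
$$V^\pi(z)=V^\pi(z_j)+\bar r(z,j)+PV^\pi(z,j),\qquad j=\pi(z).$$
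The best that a node can do, given that its descendants follow $\pi$, is
$$V^\circ(z)=\max_j Q^\circ(z,j),\qquad Q^\circ(z,j)=V^\pi(z_j)+\bar r(z,j)+PV^\circ(z,j).$$
The *loss* of $\pi$ at $z$ is $\ell(z)=V^\circ(z)-V^\pi(z)\in[0,2H]$. Thus $\pi$ is recursively optimal when $\ell\equiv0$.

A state abstraction assigns a *view* $\chi(z)$ to each point and a *cell* $c(z,j)$ to each step. Cells are the entries of the MAXQ table. There are $n$ of them, and different nodes use different cells. The number of views may be far larger, and $\bot$ has a view of its own. A policy or function is *abstract* if it depends on $z$ only through $\chi(z)$. We require two conditions.

**Condition A: Nesting.** The view $\chi(z)$ determines the node and the available choices. For each choice $j$, it also determines $c(z,j)$ and $\chi(z_j)$.

**Condition B: Irrelevance.** For every deterministic abstract policy, the mean of $r$ and the distribution of $\chi(z')$ depend on the step $(z,j)$ only through its cell.

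To recover the setting of [1], let the view consist of the node and its relevant variables. Subtask Irrelevance, Result Distribution Irrelevance and Termination say that the cell determines the distribution of $\chi(z')$. Leaf Irrelevance says that it determines the mean reward. Shielding removes points that cannot occur. With discounting, the result distribution must include the duration of the call, as noted in [1]. Condition A is an additional requirement. It holds if a subtask sees the variables used by its children and by the termination predicates, as in the Taxi task.

It remains to define approximate recursive optimality. Asking for small loss at every point is too much, because some points are almost unreachable (Theorem 3(a)). Asking for it only along the policy's own trajectories is too little, because a child could be avoided merely for having been trained badly. We let an adversary examine the policy as one would with a debugger.

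An *inspector* starts at a point $z$. Using everything it has seen, it picks any available $j$ and makes one of two moves.

- **Step over:** $\pi$ executes $j$ to completion, and the inspector continues at $z'$.
- **Step into:** the inspector continues at $z_j$ and never resumes in the caller.

The inspection ends at $\bot$. Its steps include those that $\pi$ takes inside stepped-over calls.

For a function $g\ge0$ of steps or points, let $\mathcal Ig(z)$ be the largest expected sum of $g$ over the steps of an inspection from $z$. Let $\mathcal Rg(z)$ be the expected sum when $\pi$ itself finishes the node from $z$. For deterministic $\pi$,
$$\mathcal Rg(z)=g(z,j)+\mathcal Rg(z_j)+P\mathcal Rg(z,j),\qquad j=\pi(z),\tag{1}$$
$$\mathcal Ig(z)=\max_j\Big\{g(z,j)+\max\big[\mathcal Ig(z_j),\ \mathcal Rg(z_j)+P\mathcal Ig(z,j)\big]\Big\}.\tag{2}$$

**Definition.** A policy is *$\varepsilon$-recursively optimal* if $\mathcal I\ell(z_0)\le\varepsilon$.

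In particular, the losses of all subtask invocations in an ordinary episode sum to at most $\varepsilon$ in expectation. For $\varepsilon=0$ we recover the usual notion. The points that inspectors can reach are closed under $z\mapsto z_j$ and $z\mapsto z'$, and the loss vanishes on them. So $\pi$ can be completed elsewhere to a recursively optimal policy without changing its behavior.

## 3 Learning at Any Depth

The learner knows the task graph, the abstraction and $H$. It interacts with the MDP only by running episodes from $z_0$. For $\varepsilon,\delta\in(0,1)$, set
$$\Lambda=\Big\lceil C\ln\frac{2nH}{\varepsilon\delta}\Big\rceil,\qquad T=2H\Lambda,\qquad \kappa=\frac{\varepsilon}{256H^4T^3},\qquad K=\Big\lceil\frac{432\,n\Lambda}{\kappa^2}\Big\rceil .$$
The absolute constant $C$ is large enough that $K\le2^\Lambda$ and $112\,n^2H^2\Lambda^2e^{-\Lambda}\le\delta$.

Our algorithm, MAXQ-Replay, works in rounds. It never reuses a sample. What it carries between rounds is a way of reaching cells, which stays valid however the policy changes.

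A *probe* is a randomized rule that runs an episode and may halt just before executing some step. For a probe $\mu$, let $\mu(c)$ be the probability that it halts at a step in cell $c$. A *batch* consists of $K$ independent runs of the current probe. In each run, the halted step is executed by the current policy, its outcome $(r,z')$ is recorded, and the episode is finished arbitrarily.

We write $\hat Pf(z,j)$ for the average of $f$ over the outcomes recorded in cell $c(z,j)$, with an empty average equal to $0$. Every iteration below draws a fresh batch and uses only the cells of the level being processed. The policy below that level has already been fixed.

The initial probe $\mu$ never halts. Each round has four stages.

**Stage 1: Measure coverage.** Run the probe $K$ times. If it halts $m_c$ times in cell $c$, set $b(c)=\min\{1,\sqrt{12\Lambda/m_c}\}$. Regard $b$ as a function of steps.

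**Stage 2: Build a policy.** Process the levels from the leaves upward. At each level, start from $V_0=0$ and compute, for $t=1,\dots,T$,
$$Q_t(z,j)=\hat V(z_j)+\hat P(r+V_{t-1})(z,j),\qquad V_t(z)=\mathrm{clip}_{[-H,H]}\max_jQ_t(z,j).$$
Let $\pi(z)$ be the first maximizer of $Q_T(z,\cdot)$. Then repeat the $T$ iterations from zero, allowing only $j=\pi(z)$. The result is $\hat V$ for this level.

**Stage 3: Audit the policy.** An *audit* of an abstract function $g$ with values in $[0,1]$ also proceeds upward. At each level, start from $Y_0=W_0=H$ and compute, for $t=1,\dots,T$,
$$Y_t(z)=\min\big\{H,\ g+Hb+Y_T(z_j)+\hat PY_{t-1}\big\},\qquad j=\pi(z),$$
$$W_t(z)=\min\Big\{H,\ \max_j\big(g+Hb+\max[W_T(z_j),\ Y_T(z_j)+\hat PW_{t-1}]\big)\Big\}.$$
Here $g$, $b$ and $\hat P$ are evaluated at $(z,j)$. The audit returns $W_T$ and an inspector $\sigma$. After $k<T$ moves within its current node, $\sigma$ makes the choice and move that attain the maxima for $W_{T-k}$. After $T$ moves there, it follows $\pi$.

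Audit $b$ to obtain $(W',\sigma')$. Then audit $W'/H$ to obtain $(W'',\sigma'')$.

**Stage 4: Stop or extend the probe.** If $8H^2T\,W''(z_0)\le\varepsilon$, output $\pi$. Otherwise, define a probe $\nu$ as follows. Draw $u$ and $v$ independently and uniformly from $\{1,\dots,T\}$. Run $\sigma''$ from $z_0$ until the $u$th point visited, at any depth. Start $\sigma'$ at that point and halt at its $v$th step. If either inspection ends too early, do not halt. This round's policy and tables are stored as part of $\nu$. Replace $\mu$ by the mixture $(1-\frac1{2n})\mu+\frac1{2n}\nu$.

**Theorem 1 (Upper bound).** *Under Conditions A and B, with probability at least $1-\delta$, MAXQ-Replay outputs a deterministic, stationary, abstract policy that is $\varepsilon$-recursively optimal, after*
$$O\!\left(n^2H^{16}\Lambda^9/\varepsilon^2\right)$$
*episodes. Its computation per step is polynomial in $n$, $H$, $\Lambda$ and the size of the task graph, counting an evaluation of the abstraction as one operation.*

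**Proof:** By Condition A and induction, the policy and all the computed functions are abstract. Each can be evaluated at a point by one pass over the task graph, using the stored averages. This proves the claim about computation. The rest of the proof has five parts.

*Accuracy of the batches.* Consider the first $2n\Lambda$ rounds. Each has at most $1+6DT\le7HT$ batches. Fix a batch and a cell $c$, and condition on everything before the batch.

The count $m$ of $c$ is binomial. By Chernoff's bound, except with probability $2e^{-\Lambda}$,
$$K\mu(c)/2-\Lambda\le m\le2K\mu(c)+2\Lambda .\tag{3}$$
The function $f$ being averaged was fixed before the batch, and its values lie in an interval of length $B$ containing $0$. Here $B=2H$ in Stage 2 and $B=H$ in Stage 3. Given the halted steps, the outcomes in $c$ are independent. By Condition B, $f$ has the same mean at every step in $c$. By Hoeffding's inequality, the average errs by at most $B\sqrt{\Lambda/(2m)}$, except with probability $2e^{-\Lambda}$.

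By the choice of $\Lambda$, all these statements hold together with probability at least $1-\delta$. Assume from now on that they do.

If $b(c)<1$, then $m_c>12\Lambda$. By (3), every other batch in the round then has $m\ge m_c/4-3\Lambda/2\ge m_c/8$. If $b(c)=1$, the error is trivially at most $B$. In both cases,
$$|\hat Pf-Pf|\le B\,b\quad\text{at every step.}\tag{4}$$
Also, (3) gives $1+K\mu(c)\le2m_c+3\Lambda\le\frac94\max\{m_c,12\Lambda\}$, so
$$b(c)^2\le\frac{27\Lambda}{1+K\mu(c)}.\tag{5}$$

Let $p=2^{-\Lambda}$. From any moment, more than $2H$ further steps occur with probability at most $1/2$. Hence more than $T$ occur with probability at most $p$, and the expected number of steps after the $T$th is at most $pH$. Since $p\le1/K$, we have $p\le\kappa$ and $p\le b$ everywhere.

We will repeatedly unroll a recursion $T$ times within one node. The remainder is then at most $Hp$, and we absorb it by adding $Hb$ to the first step.

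*The loss of the policy.* Let $e_t$ be the absolute error, relative to $V^\pi$, of the $t$th evaluation iterate in Stage 2. Clipping does not increase it, because $|V^\pi|\le H$. By (4),
$$e_t(z)\le e_T(z_j)+2Hb(z,j)+Pe_{t-1}(z,j),\qquad j=\pi(z).$$
Unrolling, induction on the level and (1) give $|\hat V-V^\pi|\le3H\,\mathcal Rb$. For the optimization iterates, therefore,
$$|Q_t-Q^\circ|(z,j)\le3H\,\mathcal Rb(z_j)+2Hb(z,j)+P|V_{t-1}-V^\circ|(z,j),$$
and $|V_t-V^\circ|(z)\le\max_j|Q_t-Q^\circ|(z,j)$. When we unroll this, the maximizing choices define an inspector that always steps over. Hence
$$\max_j|Q_T-Q^\circ|(z,j)\le3H\,\mathcal Ib(z).$$
Since $\pi$ is greedy for $Q_T$, for $j=\pi(z)$ we get
$$\ell(z)=V^\circ(z)-Q^\circ(z,j)+P\ell(z,j)\le6H\,\mathcal Ib(z)+P\ell(z,j).$$
By (2), $P\mathcal Ib(z,j)\le\mathcal Ib(z)$ and $p\le\mathcal Ib(z)$. Unrolling once more gives
$$\ell(z)\le6HT\,\mathcal Ib(z)+2Hp\le8HT\,\mathcal Ib(z).\tag{6}$$

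*The audit.* We claim that an audit of $g$ satisfies
$$\mathcal Ig(z)\le W_T(z)\le E_{\sigma}\sum(g+3Hb),\tag{7}$$
where the sum runs over the steps of the inspection from $z$.

We have $\mathcal Rg\le\mathcal Ig\le H$, and (4) gives $Hb+\hat Pf\ge Pf$. Induction on the level and on $t$, using (1) and (2), shows that $Y_t\ge\mathcal Rg$ and $W_t\ge\mathcal Ig$.

In the other direction, $Hb+\hat Pf\le2Hb+Pf$. Unrolling and induction on the level give $Y_T\le\mathcal R(g+3Hb)$. Now unroll $W_T$ along the moves of $\sigma$. A step over contributes at most $g+2Hb+Y_T(z_j)$. A step into contributes $g+Hb+W_T(z_j)$ and ends the unrolling, and $W_T(z_j)$ is bounded by induction on the level. Absorbing the remainder proves (7).

*Stopping is correct.* By (6) and two uses of (7),
$$\mathcal I\ell(z_0)\le8HT\,\mathcal IW'(z_0)\le8H^2T\,W''(z_0).$$
So any policy that is output is $\varepsilon$-recursively optimal.

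*Every other round makes progress.* By (7), and because $b\le\mathcal Ib\le W'$,
$$W'(z)\le4H\,E_{\sigma'}\sum b,\qquad W''(z_0)\le4H\,E_{\sigma''}\sum W'.$$
Cutting these sums off after $T$ steps changes their expectations by at most $pH$ and $pH^2$ respectively. By the definition of $\nu$,
$$W''(z_0)\le16H^2T^2\sum_c\nu(c)b(c)+20pH^3T.$$
If the algorithm does not stop, the left side exceeds $\varepsilon/(8H^2T)=32H^2T^2\kappa$. The last term is at most $16H^2T^2\kappa$, since $p\le\kappa$ and $T\ge2H$. Thus $\sum_c\nu(c)b(c)\ge\kappa$, and the Cauchy–Schwarz inequality gives $\sum_c\nu(c)b(c)^2\ge\kappa^2$.

Put $x_c=K\nu(c)/(1+K\mu(c))$. By (5),
$$\sum_cx_c\ge\frac{K\kappa^2}{27\Lambda}\ge16n.$$
Consider the potential $\Phi=\sum_c\ln(1+K\mu(c))$, which lies in $[0,n\Lambda]$. With $\eta=1/(2n)$, the update multiplies $1+K\mu(c)$ by at least $(1-\eta)(1+\eta x_c)$. So $\Phi$ grows by at least
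$$n\ln(1-\eta)+\ln\Big(1+\eta\sum_cx_c\Big)\ge-\ln2+\ln9>1.$$
The algorithm therefore stops within $n\Lambda+1\le2n\Lambda$ rounds, having used at most $2n\Lambda\cdot7HT\cdot K$ episodes. ∎

The proof never compares the policies of two rounds. They may be entirely different, and they need not converge. Only the coverage has to improve, and all levels share one potential.

## 4 Lower Bounds

We describe the hard instances as *programs*, made of procedures without arguments. A line of a procedure makes a choice, flips a coin, pays a reward, calls a procedure, or returns a value. The MDP state is the whole program state, and the procedures are the subtasks. Lines other than calls are primitive actions, with one action for each alternative of a choice. A no-op follows each call.

Each local variable is either *visible* or *hidden*. A view consists of the procedure, the line and the visible variables, and a cell is a view together with a choice. Visible variables are erased when no longer needed. Hidden variables may affect only the procedure's return value. Conditions A and B then hold, because under an abstract policy the distribution of a return value does not depend on the caller. Variables are hidden only from the abstraction: the learner observes the entire state.

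A procedure may earn a *prize* in $\{0,\frac12,1\}$. This is a reward that it reports to its caller, which immediately pays the opposite reward. Each procedure therefore maximizes its own expected prize.

The first construction hides $m$ bandit problems, each with about $m$ arms, behind about $m$ cells. The policy of one child determines which problem those cells describe, and the learner is forced to solve all of them.

**Theorem 2 (Lower bound).** *Let $m\ge2$ be a power of two, let $\varepsilon\in(0,1)$, and put $L=\lceil2\log_2(m/\varepsilon)\rceil$. Suppose that $\varepsilon\le1/(256L)$. There is a distribution over MDPs that share one task graph and one abstraction, and satisfy Conditions A and B with $n=O(mL^2)$, $D=O(L)$ and $H=O(L^3)$, such that the following holds. Any learner that uses*
$$N\le\frac{m^2}{2^{16}L^3\varepsilon^2}$$
*episodes outputs an $\varepsilon$-recursively optimal abstract policy with probability at most $1/4$. This is true even if the policy may be randomized.*

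**Proof:** For each *key* $k\in[m]$, draw secrets $\theta_k\in\{0,1\}^L$ and $\xi_k\in[m]^L$ uniformly and independently. Let $\beta=8L\varepsilon\le1/32$. The program has the following procedures, where $l\in[L]$.

- **Bit$(k,l,0)$** chooses $a\in\{0,1\}$, earns prize $\mathbf 1[a=\theta_{kl}]$, and returns $a$.
- **Bit$(k,l,d)$**, for $1\le d\le L$, chooses $a\in\{0,1\}$. With probability $1/2$ it calls Bit$(k,l,d-1)$ and earns prize $1$ if the result equals $a$. It returns $a$.
- **Check$(k)$** calls Bit$(k,l,L)$ for every $l$ and keeps the resulting word hidden. It returns $k$ and a flag, which is $1$ if the word differs from $\theta_k$ and $0$ otherwise.
- **Select** is the root of a complete binary tree of procedures whose leaves are the Checks. Each internal procedure chooses one of its two children, calls it, and passes on the result, keeping the key hidden. Its prize is the flag if it chose the left child and $1/2$ if it chose the right.
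- **Pull$(l,x)$**, for $x\in[m]$, calls Select to obtain a hidden key $k$. It returns a bit with mean $\frac12+\beta\,\mathbf 1[x=\xi_{kl}]$. We call this a *pull on $k$*.
- **Arm$(l)$** chooses $x\in[m]$, earns the result of Pull$(l,x)$ as its prize, and returns $x$.
- **Gate** calls Select and every Arm$(l)$, keeping the results $k,x_1,\dots,x_L$ hidden. It returns $k$ if $(x_1,\dots,x_L)=\xi_k$, and $0$ otherwise.
- **Root** chooses either Gate or one Check$(k)$, and calls it. Key $k$ is *unlocked* if Gate returns $k$ or if the chosen Check$(k)$ returns flag $0$. In that case Root chooses $(l,d)$ and calls Bit$(k,l,d)$.

The Bits and Root use $O(mL^2)$ cells, and the other procedures use $O(mL)$. An episode contains at most $L$ pulls and $L+1$ Checks, and each Check takes $O(L^2)$ steps. This gives the stated sizes.

*A successful policy reveals every $\theta_k$.* Let $\pi$ be abstract and $\varepsilon$-recursively optimal. Let $q_k$ be the probability that the word in Check$(k)$ equals $\theta_k$.

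Suppose that some inspector unlocks $k$ with probability at least $1/8$. It can then call any Bit$(k,l,d)$, so each of these has loss at most $8\varepsilon$ at its choice. Let $u_d$ be the probability that Bit$(k,l,d)$ does not choose $\theta_{kl}$. Then
$$u_0\le8\varepsilon,\qquad u_d\cdot\tfrac12(1-2u_{d-1})\le8\varepsilon.$$
By induction, $u_d\le32\varepsilon\le1/(8L)$, and so $q_k\ge7/8$.

Calling Check$(k)$ from Root unlocks $k$ with probability $q_k$. Hence every key is either *good*, with $q_k\ge7/8$, or *bad*, with $q_k<1/8$.

We claim that a tree procedure of height $h$ with a bad key below it returns its leftmost bad key with probability at least $1-4\varepsilon h\ge63/64$. This is trivial at the leaves. If the left subtree contains a bad key, then by induction its flag is $1$ with probability at least $\frac{63}{64}\cdot\frac78>\frac34$. Otherwise its flag is $1$ with probability at most $1/8$. In both cases, the side containing the leftmost bad key is better by at least $1/4$. An inspector can reach this procedure with certainty, so $\pi$ picks the other side with probability at most $4\varepsilon$. This proves the claim.

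Suppose there is a bad key, and let $k$ be the leftmost one. In Arm$(l)$, the choice $\xi_{kl}$ then beats every other choice by at least $\beta/2$. This procedure can also be reached with certainty, so it errs with probability at most $2\varepsilon/\beta=1/(4L)$. Thus Gate unlocks $k$ with probability at least $1-\frac1{64}-\frac14$, which makes $k$ good. This is a contradiction.

So every key is good, and $\theta_k$ is the most likely word of Check$(k)$. That word can be read from $\pi$. We call it the learner's *guess* for $k$.

*Guessing every $\theta_k$ is expensive.* Let $M=m/(512\beta^2)$. Let $E_k$ be the event that the learner makes at most $M$ pulls on $k$ and guesses $\theta_k$ correctly. We show that $\Pr(E_k)\le1/8$.

Fix the secrets of the other keys, and stop the run if it is about to exceed $M$ pulls on $k$. A *breach* is any of three events: the word in Check$(k)$ equals $\theta_k$, Gate receives $(k,\xi_k)$, or some Bit$(k,l,0)$ is called.

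Define two modified environments. In the *sealed* environment, Check$(k)$ always returns flag $1$, Gate never returns $k$, and Bit$(k,l,0)$ pays nothing. The *null* environment is sealed, and in addition all its pulls on $k$ are fair. The real and sealed environments agree until a breach. So $\Pr(E_k)$ is at most the probability, in the sealed environment, of a breach or a correct guess.

In the null environment, the observations are independent of $(\theta_k,\xi_k)$. Each word, each Gate attempt and the final guess is right with probability at most $2^{-L}$. Each call to Bit$(k,l,L)$ reaches Bit$(k,l,0)$ with probability $2^{-L}$. Hence a breach or a correct guess has probability at most
$$\big(N(L+1)^2+N+1\big)2^{-L}\le(5NL^2+1)\,\varepsilon^2/m^2\le1/16.$$
Also in the null environment, the expected number of pulls on $k$ with $x=\xi_{kl}$ is at most $M/m$. By the chain rule, the relative entropy of the null run with respect to the sealed run, jointly with the secrets, is at most
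$$-\tfrac12\ln(1-4\beta^2)\,\frac Mm\le\frac{4\beta^2M}{m}=\frac1{128}.$$
By Pinsker's inequality, the two runs are within $1/16$ in total variation. This proves $\Pr(E_k)\le1/8$.

There are at most $NL\le mM/2$ pulls in total, so at least $m/2$ keys receive at most $M$ pulls. Success therefore requires at least $m/2$ of the events $E_k$. By Markov's inequality, this has probability at most $1/4$. ∎

The next theorem shows that three natural strengthenings of Theorem 1 are false. In each part, the instances satisfy Conditions A and B, and the learner must succeed with probability $3/4$.

**Theorem 3 (Exponential barriers).**

*(a) With $n,H=O(D)$, it can take $2^{\Omega(D)}$ episodes to find the root's choice under the unique recursively optimal policy. The same holds for finding an abstract policy with loss at most $1/16$ at every point.*

*(b) With two subtasks and $H=O(n)$, it can take $2^{\Omega(n)}$ episodes to find a policy with return at least $1/2$, although an abstract policy has return $1$.*

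*(c) If procedures may be recursive, there are programs with $O(m^2)$ cells and expected episode length $O(m)$ on which, for some $\varepsilon=\Omega(1/m)$, finding an $\varepsilon$-recursively optimal randomized abstract policy takes $2^{\Omega(m/\log m)}$ episodes.*

**Proof:** (a) Use a single chain of Bits with layers $0,\dots,L$, with the top layer as the root and a uniform secret bit $\theta$. The unique recursively optimal policy chooses $\theta$ in every layer. If all losses are at most $1/16$, the recursion for $u_d$ above gives $u_d\le1/4$, so such a policy also reveals $\theta$. The observations are independent of $\theta$ until layer $0$ is reached. After $N$ episodes, any guess is therefore right with probability at most $\frac12+N2^{-L}$.

(b) This is the standard combination lock. The child chooses $L$ hidden bits and returns whether they equal a uniform secret word. The root receives the result as its reward. Until the lock opens, the observations are independent of the word. Any policy has return at least $1/2$ for at most two words. So the learner succeeds with probability at most $(N+2)2^{-L}$.

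(c) Chen, Cheng and Tang [14] proved the following for some constant $\varepsilon_0>0$. Consider games with $m$ players, two actions each, and payoffs $U_i$ in $[0,1]$. Any randomized algorithm that finds an $\varepsilon_0$-approximate Nash equilibrium with constant probability must query the payoffs of $2^{\Omega(m/\log m)}$ action profiles.

Given such a game, define these procedures.

- Player$(i)$ chooses an action $a$. With probability $1/(2m)$ it earns the result of Match$(i,a)$ as its prize. It returns $a$.
- Match$(i,a)$ calls every other Player and keeps their actions $a_{-i}$ hidden. It returns a bit with mean $U_i(a,a_{-i})$.
- The root calls every Player once.

Each Player starts fewer than $1/2$ other Players in expectation, so an episode has expected length $O(m)$. An abstract policy is a mixed strategy profile, and the loss of Player$(i)$ is its gain from a best response divided by $2m$. Hence recursively optimal policies exist, and an $\varepsilon_0/(2m)$-recursively optimal policy is an $\varepsilon_0$-equilibrium.

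Simulating a Match takes one payoff query. By Markov's inequality, $N$ episodes can be simulated with $O(mN)$ queries with probability at least $11/12$. The cited bound now applies. ∎

Part (a) applies to MAXQ-Q, so the convergence established in [1] can take time exponential in the depth. In part (c), the obstacle is the use of one policy at every depth of the recursion. If a program's recursion is cut off at depth $D$ and procedures may see their depth, then the unrolled program is acyclic with $O(nD)$ cells, and Theorem 1 applies.

## 5 Conclusion

The size of the abstract MAXQ table does control the cost of learning. An approximately recursively optimal policy costs the square of that size in the worst case, however deep the hierarchy and however large the world. Our bounds match in $n$ and $\varepsilon$ up to logarithms. They do not match in $H$, whose exponent we have not tried to optimize. Finding the right exponent, and determining how far Condition A can be weakened, remain open.
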